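# Collaborative Bandits with Mixed Tastes: Learning among a Dishonest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents who repeatedly choose among $m$ resources with adversarially changing losses. Each agent gets bandit feedback and reports to a public board, on which most agents may be lying. Awerbuch and Kleinberg obtained polylogarithmic convergence time when the honest agents form a few groups with identical tastes, and left open the case of tastes that are mixtures. We solve this problem with a polynomial-time protocol. If the honest tastes are unknown mixtures of $r$ unknown topics, then all but $\alpha n$ honest agents have regret $\widetilde O\big((r/\alpha)^{7/3}\lceil m/n\rceil^{1/3}T^{2/3}\big)$ after $T$ rounds, each against its own best resource. No separation, incoherence, or stationarity assumption is needed. More generally, we bound the individual regret of every member of any coalition whose tastes are well-spread linear combinations of one another. For $m\ge n$, we show that the dependence of this bound on $T$ and $m/n$ is optimal, up to logarithmic factors, whenever it improves on learning alone.

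## 1 Introduction

Reputation and recommendation systems exist because no user has time to try everything. A buyer in an online market deals with a handful of sellers and learns about the rest from reviews. Three things make reviews hard to use: sellers change over time, many reviews are fake, and honest reviewers care about different things.

Awerbuch and Kleinberg [3] modeled this situation as a nonstochastic bandit problem played by many agents, of whom only a constant fraction are honest. Their honest agents are partitioned into groups, and all members of a group have the same expected losses. When there are few groups and about as many resources as agents, their protocol makes the average regret per round small in polylogarithmic time. Among the extensions they left open is to weaken the requirement of identical losses, either to approximate agreement or to a mixture model of preferences such as that of Kleinberg and Sandler [19]. This paper handles both.

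In a mixture model, each resource has a loss along each of $r$ topics, such as price, speed, and quality, and each agent weighs the topics in its own way. One might hope to cluster similar agents and return to identical tastes. The following example shows why this fails. Take $n=m=2^{\Omega(r)}$ sets $S_1,\dots,S_n$ of $r/2$ topics, any two sharing at most $3r/8$ topics. Agent $v$ has uniform weights on $S_v$, and resource $y$ has loss $0$ on the topics in $S_y$ and loss $1$ on the others. Then agent $v$ pays $0$ for resource $v$ and at least $1/4$ for every other resource. There are only $O(\log n)$ topics, yet no resource is good for two agents. An agent has to deduce its best resource from the reports of agents who dislike it, without knowing which reports are true.

We replace similarity with linear dependence. A set of honest agents is a *$\mu$-coalition* if the losses of each member are a fixed linear combination of the losses of the members, with coefficients whose squares sum to at most $\mu/n$. A group of $\beta n$ agents with identical tastes is a $1/\beta$-coalition. In every mixture model, all but $\alpha n$ honest agents form, up to a negligible error, a coalition with $\mu=\widetilde O(r/\alpha)$.

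Our main result (Theorem 3) is a protocol under which every member of every $\mu$-coalition has regret
$$\widetilde O\Big(\mu^{7/3}\lceil m/n\rceil^{1/3}\,T^{2/3}\Big)$$
against its own best resource, whatever the other agents post. If the linear relations hold only after changing the losses by $\zeta$, the bound grows by $\widetilde O(\mu^{3/2}\zeta T)$. For mixtures with $m=O(n)$ and a constant fraction of honest agents, the convergence time is thus polynomial in $r$ and $\log n$.

The exponent $2/3$ is the right one. With two topics, stationary losses, and no dishonest agents, some member of a $20$-coalition must suffer regret of order $\min\{T,\sqrt{mT},(m/n)^{1/3}T^{2/3}\}$ (Theorem 4). For $m\ge n$ and any constant $\mu\ge20$, this determines the minimax individual regret up to logarithmic factors.

The proof rests on two new tools. The first is a matrix completion algorithm with entrywise guarantees on the honest rows when most rows are corrupted (Theorem 2). The second is a version of exponential weights that keeps its square-root regret when its loss estimates have adversarial errors on every time scale (Theorem 1).

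## 2 Related Works

The closest work is that of Awerbuch and Kleinberg [3], whose agents learn either to pick a resource or to delegate the choice to another agent. Christiano [10] studied a full-information version, and proved regret bounds for every set of honest users against a common expert, or against one expert for each part of a partition. Both approaches draw their strength from actions that are good for many agents at once, and the example above has no such actions. When all agents are honest, have the same losses, and can all communicate, regret $\widetilde O(\sqrt{(1+m/n)T})$ is achievable [7]. Theorem 4 shows that two topics already rule out this rate for individual regret.

Low-rank recommendation problems have mostly been studied with honest users and stationary rewards. Jain and Pal [17] obtain regret of order $T^{2/3}$ by completing an incoherent reward matrix and then committing to the estimated best items. Lee et al. [20] obtain square-root regret for users who fall into a few clusters. They treat low rank by discretization, which gives an exponent of $T$ that tends to $1$ as the rank grows. In our setting the matrix changes at every round, so a past entry can never be measured again.

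In offline matrix completion, Chen et al. [9] tolerate a small fraction of corrupted users. Steinhardt, Valiant, and Charikar [23] tolerate a corrupted majority when the reliable raters roughly agree with the learner. Like their algorithm, and the semi-verified model of [8], ours lets a learner use a few observations of its own to interpret untrusted data.

We borrow several techniques. Writing each data point as a combination of the others is the self-expressiveness property of subspace clustering [14]. Sampling a matrix along an expander is due to [6, 16]. Lemma 3 adapts the local-to-global correlation argument of [1, 4], Lemma 1 is a regularized form of the outlier removal of Dunagan and Vempala [13], and Lemma 4 uses Clarkson's reweighting [11].

Estimates of cumulative losses over a binary tree are familiar from private online learning [22], where the errors are independent noise. Kanade, Liu, and Radunović [18] showed that cumulative losses with a worst-case additive error can be much less useful. They also used gains on a fine time scale to offset losses on a coarse one, and a similar compensation occurs in Theorem 1.

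## 3 Preliminaries and definitions

Let $n,m,T\ge2$ and $[n]=\{1,\dots,n\}$. Before play begins, the environment fixes the mean losses $\ell_t(v,y)\in[0,1]$ for all rounds $t\in[T]$, agents $v\in[n]$, and resources $y\in[m]$. The realized losses $c_t(v,y)\in[0,1]$ have these means. The arrays $c_1,\dots,c_T$ are independent of one another and of the agents' coins. At each round $t$:

1. each agent $v$ privately chooses a resource $y_t(v)$ and observes $c_t(v,y_t(v))$;
2. all agents simultaneously post messages, under their own names, to a public board.

The *individual regret* of agent $v$ is
$$R_T(v)=\mathbb E\Big[\sum_{t=1}^T\ell_t\big(v,y_t(v)\big)\Big]-\min_{y\in[m]}\sum_{t=1}^T\ell_t(v,y).$$

Our guarantees concern a set $H$ of agents who follow the protocol. This set is fixed in advance and unknown to its members. All other agents are *outsiders*. They may collude, and their posts may depend arbitrarily on $H$, on all past and future losses, and on the posts of earlier rounds. They do not see the members' private coins or choices. Missing or malformed posts are replaced by default values.

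**Definition 1 (Coalition).** Let $\mu\ge1$ and $\zeta\in[0,1]$. The set $H$ is a *$(\mu,\zeta)$-coalition* if there are real numbers $\ell'_t(v,y)$ and a matrix $A\in\mathbb R^{H\times H}$ such that, for all $v\in H$, $t\in[T]$, and $y\in[m]$,
$$|\ell'_t(v,y)-\ell_t(v,y)|\le\zeta,\qquad \ell'_t(v,y)=\sum_{u\in H}A_{vu}\,\ell'_t(u,y),\qquad \sum_{u\in H}A_{vu}^2\le\frac\mu n .$$

Taking $A=I$ shows that every set of honest agents is an $(n,0)$-coalition, so only $\mu\le n$ is of interest.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\ell_I=\sum_{t\in I}\ell_t$ for an interval $I$ of rounds. The notation $\widetilde O$ hides polylogarithmic factors.

A set $H_0$ of honest agents follows a *mixture model with $r$ topics* if $\ell_t(v,y)=\langle\theta_v,x_t(y)\rangle$ for all $v\in H_0$, where $\theta_v\in[-1,1]^r$ and $x_t(y)\in[0,1]^r$. This includes the usual case in which each $\theta_v$ is a probability vector. None of these vectors is known to the honest agents.

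**Lemma 1.** *Suppose $H_0$ follows a mixture model with $r$ topics. For every $\alpha\in(0,1]$, it contains a $(\mu,1/T)$-coalition $H$ with $|H_0\setminus H|\le\alpha n$ and $\mu=\frac{2r}{\alpha}\ln(1+nr^2T^2)$.*

*Proof.* Let $\nu=1/(rT^2)$. Start from $H=H_0$ and write $\Sigma=\sum_{v\in H}\theta_v\theta_v^\top$ for the current set. While some $v\in H$ has $\theta_v^\top(\Sigma+\nu I)^{-1}\theta_v>\mu/(2n)$, remove it. By the matrix determinant lemma, each removal multiplies $\det(\Sigma+\nu I)$ by at most $e^{-\mu/(2n)}$. This determinant stays between $\nu^r$ and $(\nu+nr)^r$, so there are at most $\alpha n$ removals.

For the final set, let $\theta'_v$ be the projection of $\theta_v$ on the eigenvectors of $\Sigma$ with eigenvalue at least $\nu$, and set $\ell'_t(v,y)=\langle\theta'_v,x_t(y)\rangle$. The vector $z=\theta_v-\theta'_v$ satisfies $\|z\|^4=\langle z,\theta_v\rangle^2\le z^\top\Sigma z\le\nu\|z\|^2$. Hence $|\ell'_t-\ell_t|\le\sqrt{\nu r}=1/T$.

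Let $\Psi$ be the pseudoinverse of $\sum_{u\in H}\theta'_u\theta_u'^\top$, and set $A_{vu}=\theta_v'^\top\Psi\theta'_u$. Then $\sum_uA_{vu}\theta'_u=\theta'_v$ and
$$\sum_{u\in H}A_{vu}^2=\theta_v'^\top\Psi\theta'_v\le2\,\theta_v^\top(\Sigma+\nu I)^{-1}\theta_v\le\frac\mu n.\qquad\square$$

## 4 Exponential Weights with Interval Estimates

We begin with a single learner facing loss vectors $\ell_1,\dots,\ell_T\in[0,1]^m$. A *dyadic interval* has the form $\{(i-1)2^h+1,\dots,i2^h\}$. At the end of each dyadic interval $I\subseteq[T]$, the learner receives a vector $\widehat\ell_I$ such that
$$\|\widehat\ell_I-\ell_I\|_\infty\le\Gamma\sqrt{|I|}.\tag{1}$$
The errors have the size of sampling noise. However, they will be influenced by the outsiders, so we cannot assume that they have mean zero. We cope with this by using a slightly larger learning rate on shorter intervals.

Let $D=\lceil\log_2T\rceil$, and arrange the dyadic subintervals of $[2^D]$ in a binary tree whose root has depth $0$.

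> **Algorithm 1.** *Parameter:* $\eta>0$. Let $\eta_d=(1+d/D)\eta$.
>
> 1. The root is assigned the uniform distribution on $[m]$.
> 2. If a node $J$ of depth $d$ has left child $J_0$ and right child $J_1$, then $\pi_{J_0}=\pi_J$ and $\pi_{J_1}(y)\propto\pi_J(y)\exp\big(-\eta_d\,\widehat\ell_{J_0}(y)\big)$.
> 3. At round $t$, play $\pi_t=\pi_{\{t\}}$.

Note that $\pi_t$ depends only on intervals that end before round $t$.

**Theorem 1.** *Let $\Gamma\ge1$ and $\eta=\sqrt{(\ln m)/T}\big/(D\Gamma)$. For all losses and estimates satisfying (1), Algorithm 1 guarantees*
$$\sum_{t=1}^T\langle\pi_t,\ell_t\rangle-\min_y\ell_{[T]}(y)\le4D\Gamma\sqrt{T\ln m}.$$

*Proof.* Set $\ell_t=0$ for $t>T$, and $\widehat\ell_I=\ell_I$ when $I\not\subseteq[T]$. This does not affect $\pi_1,\dots,\pi_T$. Define
$$\Phi_d(\pi,x)=-\frac1{\eta_d}\ln\mathbb E_{y\sim\pi}\,e^{-\eta_dx(y)},$$
which is nonincreasing in $d$ by the power mean inequality. Fix a node $J$ of depth $d<D$, and let $\pi^*\propto\pi_Je^{-\eta_d\ell_{J_0}}$. Then
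$$\Phi_d(\pi_J,\ell_J)=\Phi_d(\pi_{J_0},\ell_{J_0})+\Phi_d(\pi^*,\ell_{J_1}).\tag{2}$$

Write $\pi=\pi_{J_1}$ and $\Delta_J=\|\widehat\ell_{J_0}-\ell_{J_0}\|_\infty$. Let $g$ be $\widehat\ell_{J_0}-\ell_{J_0}$ minus its mean under $\pi$. Then $\pi^*=\pi e^{\eta_dg}/\mathbb E_\pi e^{\eta_dg}\le\pi e^{\eta_dg}$ by Jensen's inequality. The exponent conjugate to $\eta_{d+1}/\eta_d$ is $s=D+d+1\le2D$, so Hölder's inequality gives
$$\mathbb E_{\pi^*}e^{-\eta_d\ell_{J_1}}\le\big(\mathbb E_\pi e^{s\eta_dg}\big)^{1/s}\big(\mathbb E_\pi e^{-\eta_{d+1}\ell_{J_1}}\big)^{\eta_d/\eta_{d+1}}.$$
By Hoeffding's lemma, the first factor is at most $\exp(s\eta_d^2\Delta_J^2/2)$. Taking logarithms, using $\eta_d\le2\eta$, and substituting in (2), we get
$$\Phi_{d+1}(\pi_{J_0},\ell_{J_0})+\Phi_{d+1}(\pi_{J_1},\ell_{J_1})\le\Phi_d(\pi_J,\ell_J)+2D\eta\Delta_J^2 .$$

We sum this over all internal nodes. By (1), the values $\Delta_J^2$ at any one depth add up to at most $\Gamma^2T$. The value of $\Phi_0$ at the root is at most $\min_y\ell_{[T]}(y)+(\ln m)/\eta$. At a leaf $t\le T$, Hoeffding's lemma gives $\Phi_D(\pi_t,\ell_t)\ge\langle\pi_t,\ell_t\rangle-\eta/4$, and the other leaves contribute zero. The regret is therefore at most
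$$\frac{\ln m}\eta+2D^2\eta\Gamma^2T+\frac{\eta T}4\le4D\Gamma\sqrt{T\ln m}.\qquad\square$$

## 5 Matrix Completion with Dishonest Rows

It remains to give every member of a coalition estimates satisfying (1). In this section we solve a static version of that problem, in which a small fraction of the columns may be given up.

Fix $\mu\ge1$, $\delta\in(0,1)$, an integer $L\ge1$, and an accuracy $\xi\ge2^{-L}$. The unknowns are a set $H\subseteq[n]$ and a matrix $M\in[-2,2]^{H\times[n]}$ such that $M=AM$, where every row of $A$ has squared norm at most $\mu/n$.

Each agent queries some columns and reports the locations and the answers. If the $i$-th query of $u\in H$ is located at column $j$, its answer is $X_{u,i}(j)$. Here the $X_{u,i}(j)$ are fixed numbers with
$$|X_{u,i}(j)-M(u,j)|\le\xi.\tag{3}$$
The outsiders' reports are arbitrary, but do not depend on the members' random query locations.

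We need two facts about matrices. The first is standard. The symbol $\circ$ denotes the entrywise product.

**Lemma 2.** *If $E$ has rank at most $s$ and entries in $[-\rho,\rho]$, then $\|Y\circ E\|\le\rho\sqrt s\,\|Y\|$ for every matrix $Y$ of the same shape.*

*Proof.* As a consequence of John's theorem, such a matrix can be written as $E_{ij}=\langle a_i,b_j\rangle$ with $\|a_i\|\le1$ and $\|b_j\|\le\rho\sqrt s$ (see [21]). For unit vectors $x,z$, we then have $x^\top(Y\circ E)z=\sum_{ij}Y_{ij}\langle x_ia_i,z_jb_j\rangle\le\rho\sqrt s\,\|Y\|$. $\square$

The second says that a bounded matrix supported on an expander has few large singular values, however its entries are chosen.

**Lemma 3.** *Let $P$ be an $n\times n$ doubly stochastic matrix with $\|P-\frac1n\mathbf 1\mathbf 1^\top\|\le\lambda$. If $|Z_{ij}|\le P_{ij}$ for all $i,j$, then the $k$-th largest singular value of $Z$ is at most $\sqrt{\lambda+1/k}$.*

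*Proof.* Call this singular value $s_k$. Let $a_i,b_j\in\mathbb R^k$ be the rows of the two $n\times k$ matrices formed by the top $k$ left and right singular vectors. Then $\sum_ia_ia_i^\top=\sum_jb_jb_j^\top=I$ and $ks_k\le\sum_{ij}Z_{ij}\langle a_i,b_j\rangle$.

Let $\bar a_i=a_ia_i^\top/\|a_i\|$, or $0$ if $a_i=0$, and define $\bar b_j$ likewise. For the Frobenius inner product, $\|\bar a_i\|_F=\|a_i\|$ and $\langle a_i,b_j\rangle^2=\|a_i\|\|b_j\|\langle\bar a_i,\bar b_j\rangle$. By Cauchy–Schwarz and $\|P\|=1$,
$$(ks_k)^2\le\Big(\sum_{ij}P_{ij}\|a_i\|\|b_j\|\Big)\Big(\sum_{ij}P_{ij}\langle\bar a_i,\bar b_j\rangle\Big)\le k\Big(\lambda k+\frac1n\Big\|\sum_i\bar a_i\Big\|_F\Big\|\sum_j\bar b_j\Big\|_F\Big).$$
If $\|Y\|_F=1$, then $\langle Y,\sum_i\bar a_i\rangle\le\sum_i\|Ya_i\|\le(n\sum_i\|Ya_i\|^2)^{1/2}=\sqrt n$. Thus both Frobenius norms above are at most $\sqrt n$, and $(ks_k)^2\le k(\lambda k+1)$. $\square$

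We now describe the queries. Set
$$k=\Big\lceil\frac{10^4\mu^2L}\delta\Big\rceil,\qquad\tau=\sqrt{\frac\mu k},\qquad\Lambda=\frac{2L^2k}\delta,\qquad K=\frac{4\sqrt\Lambda}\tau,\qquad q=\lceil40K^2\rceil .$$
For every $n$ and $d\ge3$, there is a $d$-regular bipartite multigraph on $n+n$ vertices whose nontrivial singular values are at most $2\sqrt{d-1}$ [24], and it can be found in polynomial time [12]. Take $d=4k^2L$ and let $P$ be its biadjacency matrix divided by $d$. Then $P$ satisfies the hypothesis of Lemma 3 with $\lambda=1/(k\sqrt L)$.

Agent $u$ makes one *public* query at each column $j$ with $P_{uj}>0$, and we denote the reported answer by $X(u,j)$. It also makes $L(4L+2)$ *packets* of $q$ *private* queries each, at independent uniformly random columns. The number of queries per agent is at most $Q=d+L(4L+2)q$.

The decoder below maintains a set $G$ of surviving columns, a subspace $F\subseteq\mathbb R^G$, and an estimate $\widehat M\in\mathbb R^{[n]\times G}$ whose rows lie in $F$. It never needs to identify the honest agents.

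> **Algorithm 2.** *Initialization:* $\rho=2$, $G=[n]$, $F=\{0\}$, $\widehat M=0$. While $\rho\ge K\xi$, run the following stage.
>
> 1. **Extend.** For $u\in[n]$ and $j\in G$, let $Z_{uj}$ be $nP_{uj}$ times the truncation of $X(u,j)-\widehat M(u,j)$ to $[-2\rho,2\rho]$, with $Z_{uj}=0$ if $P_{uj}=0$. Let $F'$ be spanned by $F$ and the top $\min\{k,|G|\}$ right singular vectors of $Z$. Let $\Pi$ be the orthogonal projector of $\mathbb R^G$ on $F'$, and let $G^-=\{j\in G:\Pi_{jj}\le\Lambda/n\}$.
> 2. **Refit.** For each agent $u$, take $4L+1$ unused packets. From a packet with locations $j_i$ and answers $X_i$, compute
> $$z(j)=\frac nq\sum_{i\,:\,j_i\in G}\big(X_i-\widehat M(u,j_i)\big)\Pi_{j_ij}\qquad(j\in G^-).$$
> Let $f_u\in F'$ be closest, in the maximum norm over $G^-$, to the coordinatewise median of these vectors. Set $\widehat M'(u,\cdot)=\widehat M(u,\cdot)+f_u$.
> 3. **Audit.** For each agent $u$, take one unused packet. A query at $j\in G^-$ with answer $X$ files a *complaint* of size $\min\{1,(X-\widehat M'(u,j))^2/\rho^2\}$ against $j$. Ignore every agent whose complaints total more than $120\tau^2q$. Let $G'$ consist of the columns of $G^-$ against which the remaining complaints total less than $q/(32\mu)$.
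> 4. Replace $G$ by $G'$, replace $F$ and $\widehat M$ by the restrictions of $F'$ and $\widehat M'$ to $G'$, and halve $\rho$.

**Theorem 2.** *Algorithm 2 always ends with $|G|\ge(1-\delta)n$. With probability at least $1-2Ln^2e^{-L}$,*
$$|\widehat M(v,j)-M(v,j)|\le K\xi\qquad\text{for all }v\in H\text{ and }j\in G.$$
*Moreover, $Q=O(\mu^4L^6/\delta^3)$ and $K^2=O(\mu^3L^4/\delta^3)$.*

*Proof.* The bounds on $Q$ and $K$ follow from the definitions. Since $K\ge4$ and $\xi\ge2^{-L}$, there are at most $L$ stages. Hence the packets suffice and $\dim F'\le Lk$.

In one stage, Step 1 removes at most $n\operatorname{tr}(\Pi)/\Lambda\le\delta n/(2L)$ columns. The complaints counted in Step 3 total at most $120\tau^2qn$, so that step removes at most $3840\mu\tau^2n\le\delta n/(2L)$ columns. This proves the first claim.

For the second claim, we show that the invariant
$$|M(v,j)-\widehat M(v,j)|\le\rho\qquad(v\in H,\ j\in G)$$
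survives each stage with probability at least $1-2n^2e^{-L}$. This suffices, because it holds initially and $\rho<K\xi$ at the end. Assume it holds at the start of a stage, and let $E=M-\widehat M$, restricted to $H\times G$. We will use that $\xi\le\rho/K\le\min\{\rho/\sqrt k,\ \tau\rho\}$ and $\tau^2\le10^{-4}/\mu$. Whenever a member's packet is used, its locations are independent of everything computed before.

*Step 1 brings every honest row close to $F'$.* Lemma 3, applied to $Z/(2\rho n)$ padded with zero columns, gives
$$\|Z(I-\Pi)\|\le2\rho n\sqrt{\lambda+1/k}\le3\rho n/\sqrt k .$$
No truncation occurs in the rows of $H$. On these rows, $Z-E$ is therefore the sum of $(nP-\mathbf 1\mathbf 1^\top)\circ E$ and a matrix dominated entrywise in absolute value by $n\xi P$, both restricted to $H\times G$.

The matrix $A$ acts as the identity on the column space of $M$, so $\operatorname{rank}M\le\|A\|_F^2\le\mu$. Thus $\operatorname{rank}E\le\mu+(L-1)k\le Lk$. By Lemma 2, the restriction of $Z-E$ to $H\times G$ has norm at most $n\lambda\rho\sqrt{Lk}+n\xi\le2\rho n/\sqrt k$. It follows that $W=E(I-\Pi)$ satisfies $\|W\|\le5\rho n/\sqrt k$.

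Since the rows of $\widehat M$ lie in $F'$, we also have $W=M(I-\Pi)$, with $M$ restricted to $G$. Therefore $W=AW$. This identity turns the spectral bound into a bound on every row, and also prevents any column from being concentrated on few rows: for all $v\in H$ and $j\in G$,
$$\frac1n\|W(v,\cdot)\|^2\le25\tau^2\rho^2,\qquad W(v,j)^2\le\frac\mu n\sum_{u\in H}W(u,j)^2.\tag{4}$$

*Step 2 finds the projection of every honest row.* Fix $u\in H$ and $j\in G^-$. The $j$-th column of $\Pi$ has squared norm $\Pi_{jj}\le\Lambda/n$. By (3) and Cauchy–Schwarz, the mean of $z(j)$ is within $\xi\sqrt\Lambda\le\tau\rho/4$ of $(E\Pi)(u,j)$. Since $|X_i-\widehat M(u,j_i)|\le2\rho$, its variance is at most
$$\frac{4\rho^2n\Pi_{jj}}q\le\frac{4\rho^2\Lambda}{40K^2}=\frac1{10}\Big(\frac{\tau\rho}4\Big)^2 .$$
By Chebyshev's inequality, $z(j)$ is within $\tau\rho/2$ of $(E\Pi)(u,j)$ with probability at least $0.9$. By Hoeffding's inequality, the same holds for the median with probability at least $1-e^{-L}$.

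Suppose this happens for all $u\in H$ and $j\in G^-$. Since the rows of $E\Pi$ lie in $F'$, each $f_u$ is within $\tau\rho$ of $(E\Pi)(u,\cdot)$ on $G^-$. Equivalently,
$$|M(u,j)-\widehat M'(u,j)-W(u,j)|\le\tau\rho\qquad(u\in H,\ j\in G^-).\tag{5}$$

*Step 3 removes every inaccurate column.* Let $s_{u,i}(j)$ be the complaint that the $i$-th audit query of $u\in H$ would file if it were located at $j\in G^-$. By (3) and (5), the residual in this complaint is within $2\tau\rho$ of $W(u,j)$. The inequality $\min\{1,a^2\}\le2\min\{1,b^2\}+2(a-b)^2$, used in both directions, gives
$$\frac12\min\Big\{1,\frac{W(u,j)^2}{\rho^2}\Big\}-4\tau^2\le s_{u,i}(j)\le\frac{2W(u,j)^2}{\rho^2}+8\tau^2.\tag{6}$$
By (4) and (6), the total complaint of $u$ has mean at most $60\tau^2q$. It is a sum of independent variables in $[0,1]$. By the Chernoff bound, $u$ is ignored with probability at most $e^{-20\tau^2q}\le e^{-L}$.

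Now let $j\in G^-$ be a column in which some member has error greater than $\rho/2$. By (5), $w=\max_{u\in H}|W(u,j)|$ is at least $0.49\rho$. The second part of (4) yields
$$\sum_{u\in H}\min\Big\{1,\frac{W(u,j)^2}{\rho^2}\Big\}\ge\frac{\sum_{u\in H}W(u,j)^2}{\max\{w,\rho\}^2}\ge\frac{0.24\,n}\mu .$$
By (6), the members' complaints against $j$ have expected total
$$\frac1n\sum_{i=1}^q\sum_{u\in H}s_{u,i}(j)\ge q\Big(\frac{0.12}\mu-4\tau^2\Big)\ge\frac q{10\mu}.$$
By the Chernoff bound, their total is below $q/(20\mu)$ with probability at most $e^{-q/(80\mu)}\le e^{-L}$. Otherwise $j$ is removed, provided that no member is ignored, because the outsiders' complaints are nonnegative.

A union bound over at most $n^2+2n\le2n^2$ events shows that the invariant holds on $G'$ with $\rho/2$ in place of $\rho$. $\square$

Note that the number $k$ of directions added in a stage does not depend on the current accuracy. This is why the final error is linear in $\xi$, which is needed for the optimal exponent of $T$.

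## 6 Time-Varying Losses

Theorem 2 lets the outsiders influence which columns are lost, and they may target the best resource of some agent. Since losses change, a lost column cannot be measured again. We therefore run the completion scheme on many time scales at once, and fill each gap with estimates from the next finer scale.

The protocol takes as input $\mu\in[1,n]$, $\zeta\in[0,1]$, and an exploration rate $\gamma\in(0,1]$. Let $L=\lceil C\log_2(mnT)\rceil$ for a large absolute constant $C$. Let $B$ be the power of two in $[4L^2,8L^2)$, let $\delta=1/(4B)$, and take $Q$ and $K$ from Section 5. Split the resources into $\kappa\le3\lceil m/n\rceil$ nonempty groups of size at most $n/2$, and set
$$p=\frac\gamma{\kappa LQ},\qquad\sigma=\sqrt{3L/p}+\zeta\sqrt T,\qquad\Gamma=4KB\sigma .$$

A *block of level $h\ge0$* is an interval $\{(i-1)B^h+1,\dots,iB^h\}$ contained in $[T]$. There are at most $L$ levels. Blocks of level $h$ are *siblings* if they have the same value of $\lceil i/B\rceil$. Each block of positive level is the union of $B$ siblings, its *children*.

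For every block $I$ and every group, the agents perform one *run* of the completion scheme, as follows.

**Columns.** Give each resource $y$ of the group the weight $w(y)=2^f$, where $f$ is the number of earlier siblings of $I$ on which $y$ failed, in the sense defined below. Let $\bar w$ be the total weight of the group. Assign $\lceil nw(y)/(2\bar w)\rceil$ of the $n$ columns to $y$. This uses at most $n$ columns, and the rest go to the first resource of the group.

**Queries.** Each agent draws its private locations at the start of $I$. At every round, it selects at most one triple (group, level, query index), each with probability $p$ and independently of the past. The agent then plays the resource at the location of that query, in the current run for that group and level. The answer to a query is the sum of the losses observed for it during $I$, divided by $p|I|$ and truncated to $[0,1]$.

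**Decoding.** In the last round of $I$, all agents post their locations and answers. Everyone then executes Algorithm 2 with $\xi=\sigma/\sqrt{|I|}$, breaking ties in the same way. A resource *fails* on $I$ if none of its columns survives. Otherwise, the *direct estimate* of $\ell_I(v,y)$ is $|I|\,\widehat M(v,j)$, where $j$ is the first surviving column of $y$.

The runs are combined recursively. For a block $J$ of level $0$, set $\widehat\ell_J=0$. For a block $J$ of positive level, $\widehat\ell_J(v,y)$ is a sum over its children $I$. A child contributes its direct estimate if $y$ did not fail on it, and contributes $\widehat\ell_I(v,y)$ otherwise. Any other dyadic interval in $[T]$ is a union of fewer than $B$ blocks of one level, and its estimate is the sum of theirs.

Finally, each agent $v$ runs Algorithm 1 on the estimates $\widehat\ell_I(v,\cdot)$, tuned as in Theorem 1. It draws its resource from $\pi_t$ in every round in which it is not serving a query.

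**Lemma 4.** *Every resource fails on at most $L$ children of any block, whatever is posted.*

*Proof.* A run loses at most $\delta n$ columns, so the resources that fail in it have total weight at most $2\delta\bar w$. After $B$ runs, the total weight of the group is at most $(n/2)(1+2\delta)^B\le n$. A resource with $f$ failures has weight $2^f$, so $f\le\log_2n\le L$. $\square$

**Lemma 5.** *Let $H$ be a $(\mu,\zeta)$-coalition. With probability at least $1-1/T$, for all $v\in H$, all $y\in[m]$, and all dyadic intervals $I\subseteq[T]$,*
$$|\widehat\ell_I(v,y)-\ell_I(v,y)|\le\Gamma\sqrt{|I|}.$$

*Proof.* Fix a run on a block $I$, a member $u$, a query, and a resource $y$. Consider the answer that this query would receive if it pointed to $y$. Before scaling and truncation, it is a sum of independent variables in $[0,1]$ with mean $p\,\ell_I(u,y)\le p|I|$. The answer is therefore within $\sqrt{3L/(p|I|)}$ of $\ell_I(u,y)/|I|$ with probability at least $1-2e^{-L}$. This follows from Bernstein's inequality if $p|I|\ge3L$, and is trivial otherwise.

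Let $\mathcal E$ be the event that all these bounds hold. It is determined by the realized losses and the selected triples, so it is independent of all private locations.

Now fix one run, on a block $I$. Condition on the realized losses, the members' selected triples, the outsiders' coins, and the members' private locations in all other runs. Suppose that $\mathcal E$ holds. A member's report for a run depends only on that run's columns and locations, the realized losses, and the selected triples. By induction on time, the conditioning therefore fixes everything posted before the last round of $I$. Hence it also fixes this run's assignment $j\mapsto y(j)$ of columns to resources, and the outsiders' reports for it.

The matrix $M(v,j)=\ell'_I(v,y(j))/|I|$ has entries in $[-2,2]$ and satisfies $M=AM$. Condition (3) holds because $\sqrt{3L/(p|I|)}+\zeta\le\sigma/\sqrt{|I|}=\xi$. Also $\xi\ge T^{-1/2}\ge2^{-L}$. Theorem 2 thus applies. With probability at least $1-2Ln^2e^{-L}$, every direct estimate that this run gives to a member has error at most
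$$|I|(K\xi+\zeta)\le2K\sigma\sqrt{|I|}.$$

There are at most $2mT$ runs, and $Q=O(n^4L^{12})$. For $C$ large enough, a union bound shows that $\mathcal E$ holds and all runs succeed with probability at least $1-1/T$.

On this event, let $\varepsilon_h$ be the largest error of $\widehat\ell_J(v,y)$ over members $v$, resources $y$, and blocks $J$ of level $h$. Then $\varepsilon_0\le1$, and Lemma 4 gives
$$\varepsilon_h\le B\cdot2K\sigma\sqrt{B^{h-1}}+L\,\varepsilon_{h-1}.$$
Since $L\le\sqrt B/2$, induction yields $\varepsilon_h\le4K\sigma\sqrt{B^{h+1}}$. A dyadic interval made of $a<B$ blocks of level $h$ has error at most $a\varepsilon_h\le4KB\sigma\sqrt{aB^h}$, as claimed. $\square$

We can now prove the main result.

**Theorem 3.** *Run the protocol with $\gamma=\min\{1,\,L^{10}(\mu^7\kappa/T)^{1/3}\}$. For every $(\mu,\zeta)$-coalition $H$, every strategy of the outsiders, and every $v\in H$,*
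$$R_T(v)=O\Big(\big(\mu^{7/3}\lceil m/n\rceil^{1/3}\,T^{2/3}+\mu^{3/2}\zeta T\big)\log^{11}(mnT)\Big).$$

*Proof.* If $\gamma=1$, the bound follows from $R_T(v)\le T$, so assume $\gamma<1$. At each round, $v$ serves a query with probability at most $\gamma$, and otherwise draws from $\pi_t$. Theorem 1 holds for every realization of the estimates that satisfies (1). Together with Lemma 5, it gives
$$R_T(v)\le\gamma T+4D\Gamma\sqrt{T\ln m}+1 .$$
Since $1/\delta=O(L^2)$, we have $Q=O(\mu^4L^{12})$ and $K=O(\mu^{3/2}L^5)$. Therefore
$$\Gamma=O(\mu^{3/2}L^7\sigma),\qquad\sigma=O\big(\mu^2L^7\sqrt{\kappa/\gamma}\big)+\zeta\sqrt T .$$
Using $D\sqrt{\ln m}\le L^{3/2}$, we obtain
$$R_T(v)\le\gamma T+O\Big(\mu^{7/2}L^{31/2}\sqrt{\kappa T/\gamma}+\mu^{3/2}L^{17/2}\zeta T\Big).$$
Substituting the value of $\gamma$ completes the proof. $\square$

Besides elementary operations, the protocol performs polynomially many singular value decompositions and solves polynomially many linear programs, all of polynomial size. It does not depend on $H$, so a single execution serves every coalition with the given parameters.

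For mixtures, we run it with $\zeta=1/T$ and the value of $\mu$ from Lemma 1, capped at $n$.

**Corollary 1.** *Suppose the honest agents follow a mixture model with $r$ topics, and let $\alpha\in(0,1]$. Then all but at most $\alpha n$ of them have*
$$R_T(v)=\widetilde O\big((r/\alpha)^{7/3}\lceil m/n\rceil^{1/3}\,T^{2/3}\big).$$

If at least $\beta n$ agents are honest, we can take $\alpha=\beta\varepsilon/2$ and bound the regret of each exceptional agent by $T$. The average honest regret is then at most $\varepsilon T$ for all horizons beyond $\widetilde O(\lceil m/n\rceil\,r^7\beta^{-7}\varepsilon^{-10})$. Some exceptions are unavoidable, since an agent who is alone in caring about a topic may face an ordinary $m$-armed bandit problem.

Approximate agreement is covered as well. Any $\beta n$ honest agents whose losses are within $\zeta$ of a common sequence form a $(1/\beta,\zeta)$-coalition.

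## 7 Lower Bound

Our protocol spends a fixed fraction of the rounds on exploration, and one may wonder whether a more careful one could achieve individual regret of order $\sqrt T$ with no polynomial dependence on $m$ when $m=n$. The obstacle is that an agent may depend on the others to compare resources that they already know to be bad for themselves.

**Theorem 4.** *Let $n,m\ge3$. For every protocol there is a stationary mixture model with two topics, in which all agents are honest and form a $(20,0)$-coalition, such that*
$$\max_vR_T(v)\ge\frac1{80}\min\Big\{T,\ \sqrt{mT},\ (m/n)^{1/3}T^{2/3}\Big\}.$$

*Proof.* Let $R$ denote the minimum above, and let $\Delta=R/(20T)\le1/20$. Agent $1$ has mixture $(1,0)$. The other agents are split into two sets, each of size at least $n/4$, with mixtures $(\frac12,\frac12)$ and $(0,1)$. Each of these agents is the average of its own set, and $(1,0)=2(\frac12,\frac12)-(0,1)$. The squared coefficients sum to at most $(4+1)\cdot4/n$, so the agents form a $(20,0)$-coalition.

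Realized losses are independent Bernoulli variables. In instance $0$, resource $1$ has topic losses $(\frac12,0)$ and every other resource has $(\frac12,\frac12)$. For $y\in\{2,\dots,m\}$, instance $y$ is the same except that resource $y$ has $(\frac12-\Delta,\frac12)$.

We may assume that every agent has regret at most $R$ in instance $0$. In that instance, each agent other than agent $1$ incurs regret at least $1/4$ whenever it plays a resource $y\ge2$. If $N_y$ counts the plays of $y$ by all agents, it follows that $\sum_{y\ge2}\mathbb E_0N_y\le T+4nR$.

For $0\le x\le1/4$, we have $\mathrm{KL}\big(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12-x)\big)\le4x^2$. By the chain rule, the divergence between the laws of the whole history in instances $0$ and $y$ is at most $4\Delta^2\,\mathbb E_0N_y$. Let $N'_y$ count the plays of $y$ by agent $1$. Pinsker's and Jensen's inequalities give
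$$\frac1{m-1}\sum_{y\ge2}\mathbb E_yN'_y\le\frac T{m-1}+T\sqrt{\frac{2\Delta^2(T+4nR)}{m-1}} .$$
By the definition of $R$, we have $\Delta^2T\le m/400$ and $4nR\Delta^2\le m/100$. The square root is therefore at most $1/4$, and $\mathbb E_yN'_y\le3T/4$ for some $y$. In that instance, agent $1$ has regret at least $\Delta T/4=R/80$. $\square$

An agent who ignores the board and runs Exp3 has regret $O(\sqrt{mT\ln m})$ [2]. Together with Theorems 3 and 4, this shows that for $m\ge n\ge3$ and any constant $\mu\ge20$, the minimax individual regret over $(\mu,0)$-coalitions is
$$\widetilde\Theta\Big(\min\big\{T,\ \sqrt{mT},\ (m/n)^{1/3}T^{2/3}\big\}\Big).$$
The lower bound uses neither dishonest agents nor changing losses. In this regime, the two together cost only logarithmic factors.

## 8 Conclusions

Honest agents can share the cost of exploration without agreeing on any resource, even when they are a minority and the losses change arbitrarily. It is enough that their tastes be linearly related. This extends polylogarithmic convergence from groups with identical tastes to mixture models, at a price polynomial in the number of topics.

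Our bounds are not known to be tight in every respect. We did not optimize the powers of $\mu$ and of the logarithms, and a gap remains when $m$ is much smaller than $n$. Theorem 4 concerns the worst-off member of a coalition, so the average regret may admit a better rate. Finally, the refitting and auditing steps need the outsiders to report without knowing the members' private query locations. We do not know whether the same guarantees hold when all choices are observed as they are made.
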